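\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Rr}{\mathbb{R}}

\title{How Many Batches Does an Adaptive Experiment Need?\\
Rates for Gaussian Limit Bandits with\\ Data-Dependent Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how closely a Gaussian limit bandit with $B$ batches, whose sizes may depend on the data, can reproduce a continuously monitored experiment. There are $K$ arms, each with an $m$-dimensional mean. Every sequential design that samples the arms in at most $R$ uninterrupted runs has a $B$-batch counterpart that generates its entire record with exactly the right distribution. For bounded parameters, the counterpart needs with high probability an extra sample of order $B^{-1}(R/B)^{2/m}$, up to logarithms. Over bounded losses that are Lipschitz in the sample sizes, this is also the order of the worst-case excess risk, again up to logarithms, whenever $R\le B^\gamma$. Here $\gamma$ is explicit and tends to one as $K$ grows. For a single arm this gives the optimal rate $B^{-1-2/m}$ over all stopping rules. With unrestricted switching, we show that the exponent lies between $1$ and $1/\{1-(2/(m+2))^K\}$.
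\end{abstract}

\section{Introduction}

Adaptive experiments are usually run in a small number of batches, while much of their optimality theory assumes continuous monitoring. This paper measures the distance between the two. We work in the Gaussian environment that arises in large samples, let the experimenter choose batch sizes from the data, and ask how much can be lost, over all designs and a broad class of decision problems, by having only $B$ batches.

The question is suggested by the representation theorem of \citet{HP}. They show that the local limits of $B$-batch procedures in regular parametric models are procedures in a $B$-stage Gaussian bandit. Two features of their formulation matter here. The size of each batch may be chosen adaptively, and the object represented is the joint law of the decisions and the sample sizes. Fully sequential experiments lead to diffusion limits instead \citep{FG,KW,AWZ,Ad26}. The batched limits thus form an increasing family inside the continuous-time one, and it is natural to ask how quickly they exhaust it.

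An elementary argument gives the rate $1/B$: keep a small stock of unused observations from each arm, and feed them to the sequential design as it asks for them. We show that adaptive batch sizes can do polynomially better. Suppose that each arm is informative about $m$ parameters and that the sequential design consists of at most $R$ runs, each on one arm. Then the rate, up to logarithms, is
\begin{equation}\label{eq:rate}
\frac1B\left(\frac RB\right)^{2/m}.
\end{equation}
No regularity is required of the rules that end the runs. The batched design reproduces the law of every statistic exactly, and \eqref{eq:rate} bounds, with high probability for bounded parameters, the extra sample that it uses.

We also prove a matching lower bound on the excess risk, over bounded losses that are Lipschitz in the sample sizes. It holds for $R\le B^\gamma$, where
\begin{equation}\label{eq:gamma}
\theta=\frac{2}{m+2},\qquad \gamma=\frac{1-\theta^{K-1}}{1-\theta^K}.
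\end{equation}
With one arm this determines the optimal exponent over all sequential designs: it is $3$ for a scalar parameter, $2$ for two parameters, and $1+2/m$ in general. With several arms and unrestricted switching, it shows that the exponent is at most $1/(1-\theta^K)$. So any uniform improvement on $1/B$ disappears exponentially fast in the number of arms. We do not determine the exact unrestricted exponent for $K\ge2$.

Several literatures are related. \citet{Ad25} bounds the cost of holding a bandit policy constant over batches of equal length, and \citet{JPR} obtain the rate $B^{-1/4}$ for general controlled diffusions. \citet{DW} obtain a first-order rate for a one-dimensional stopping problem on an equally spaced grid. Data-dependent group sizes are treated by \citet{Sch}. \citet{Lor} and \citet{Bar} study multistage tests as error probabilities or sampling costs tend to zero. \citet{JT} compare adaptive and prespecified group sizes in one-parameter testing, and \citet{He} fit power laws in the number of analyses to numerically optimized designs. \citet{PRCS} and \citet{Gao} determine how many batches preserve the order of bandit regret. Our comparison is additive and uniform over designs and losses. We know of no earlier bound of this kind that is faster than $1/B$.

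Our upper bound borrows two ideas. One is the replacement of a history-dependent rule by a randomized memoryless one \citep{DS}. The other is to take long steps when far from the stopping set, as in the walk on spheres of \citet{Mul}. \citet{BB} found dimension-dependent polynomial running times for that algorithm, and our count of batches follows the same logic.

Section \ref{sec:mot} gives two examples. Section \ref{sec:one} sets up the problem and states the result for one arm. Section \ref{sec:many} contains the main theorems, and Section \ref{sec:app} applies them. Proofs are in the Appendix.

\section{Motivation}\label{sec:mot}

{\bf Example 1: Interim Analyses}

A trial has a fixed allocation ratio and several endpoints. Its ideal protocol monitors the data continuously, stops by some rule, and reports tests and estimates. The monitoring committee can meet only $B$ times, but at each meeting it may set the date of the next. For a simple one-dimensional boundary it is clear what to do: meet sooner when the statistic is near the boundary. For a rule that depends on the history of several endpoints there may be no boundary to measure distance from. We would like to know whether flexible dates still help.

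\medskip\noindent
{\bf Example 2: Switching and Looking}

A multi-armed experiment may change its allocation only a few times, for instance when a treatment is dropped. One might expect it to need only about that many batches. But batches are also needed to find out when a change is due. The rate \eqref{eq:rate} separates the two needs: accuracy $\varepsilon\le 1/R$ for a design with $R$ runs is achieved with about $R^{\theta}\varepsilon^{-(1-\theta)}$ batches.

\section{Batched Representation of Sequential Decisions}\label{sec:one}

Arm $k=1,\dots,K$ generates the process
\[
X_k(t)=t\,h_k+W_k(t),\qquad h_k\in\Rr^m,
\]
where the $W_k$ are independent standard $m$-dimensional Brownian motions and $t$ measures sample size. Write $h=(h_1,\dots,h_K)$ and $H=\{h:\max_k|h_k|\le1\}$. All designs may use an independent randomization $U$.

A \emph{sequential design with $R$ runs} has at most $R$ stages. At each stage it selects an arm, using $U$ and everything observed so far, and continues to observe that arm until a stopping time. Let $N_k$ be the total time spent on arm $k$. We impose the budget $\sum_kN_k\le1$. The \emph{record} of the design consists of $U$, the allocation $N=(N_1,\dots,N_K)$, and the paths of the $X_k$ on $[0,N_k]$. A design that reconsiders its arm after each of $n$ observations has at most $n$ runs.

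A \emph{$B$-batch design} has $B$ stages. At each stage it uses $U$ and the past to choose a nonnegative duration for every arm, and then observes the corresponding increments. Brownian bridges do not depend on $h$, so we may equivalently let it see the paths within each completed batch.

Up to normalization, and allowing the first batch to be randomized, this is the stationary limit bandit of \citet{HP} with a separate parameter for each arm. Arms with a common parameter $\beta$ and information matrices $J_k$ of rank at most $m$ form the submodel $h_k=A_k\beta$, where $A_k'A_k=J_k$. Our upper bounds apply to such submodels as well.

A \emph{procedure} $\delta$ is a design together with a terminal action $S$. We consider losses $L(h,s,N)\in[0,1]$ such that
\begin{equation}\label{eq:loss}
|L(h,s,N)-L(h,s,N')|\le|N-N'|_1,
\end{equation}
with risk $r(h,\delta)=E_hL(h,S,N)$. After rescaling, this class includes bounded terminal losses, sampling costs and in-sample welfare regret. The \emph{price of batching} is
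\[
\Pi(B,R)=\sup_{L,\,\delta}\ \inf_{\delta'}\ \sup_{h\in H}\ \{r(h,\delta')-r(h,\delta)\}.
\]
The first supremum is over action spaces, losses, and procedures with $R$ runs. The infimum is over $B$-batch procedures that obey the same budget. Constants $c,C>0$ depend only on $K$ and $m$, and may change from line to line.

With one arm, every sequential design is a single run ended by a randomized stopping time.

\begin{proposition}\label{prop:one}
Let $K=1$. For all $B\ge C$,
\[
c\,B^{-1-2/m}(\log B)^{-2-4/m}\ \le\ \Pi(B,1)\ \le\ C\,B^{-1-2/m}(\log B)^{2+6/m}.
\]
\end{proposition}

\section{Batched Representations of Adaptive Experiments}\label{sec:many}

\subsection{Intuition with a Single Arm}

This subsection is heuristic. Divide the budget into $M\gg B$ steps, and rescale so that each step has unit variance. We want to stop within a step or two of the right time while looking only $B$ times.

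This is impossible if we follow the given rule along the realized path. The rule might stop whenever the latest increment falls in some set of probability $1/M$. It then gives no warning, and we overshoot by about $M/B$ steps.

However, the likelihood depends only on the final time and position. It is enough to reproduce their joint law, since a path leading to them can be drawn afterwards without knowing $h$. That law is reproduced by a memoryless rule, which stops at time $t$ and position $y$ with some probability $q_t(y)$. If we first delay the original rule by one step, $q_t$ is roughly constant on cells of about unit size. We can then toss a coin for every cell in advance. The selected cells form a known obstacle, and a visit to one of them ends the experiment with probability bounded away from zero.

Now take batches of length $D$, and shorten them only near the obstacle. From distance $\sqrt D$, a given cell is hit with probability about $D^{-m/2}$. So there are only about $D^{m/2}$ close approaches before the experiment ends. The number of batches is about $M/D+D^{m/2}$, which equals $B$ when $M\approx B^{1+2/m}$. With $R$ runs the count becomes $M/D+RD^{m/2}$, which gives \eqref{eq:rate}.

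\subsection{Multi-Armed Bandits}

Define
\[
\varepsilon(B,R)=\frac1B\,\min\left\{1,\ \left(\frac{R(\log B)^{m+3}}{B}\right)^{2/m}\right\}.
\]

\begin{theorem}\label{thm:rep}
Let $B\ge C$ and $R\ge1$. For every sequential design with $R$ runs there is a $B$-batch design, with allocation $N'$, that computes from its data and randomization a simulated record, with allocation $\tilde N$, such that:
\begin{enumerate}[label=(\alph*)]
\item for every $h\in\Rr^{mK}$, the simulated record has the same law as the record of the sequential design;
\item $\tilde N_k\le N_k'\le\tilde N_k+C/B$ for all $k$, almost surely;
\item for every $h\in H$, with probability at least $1-B^{-4}$,
\[
N_k'\le\tilde N_k+C\varepsilon(B,R)\quad\text{for all }k.
\]
\end{enumerate}
\end{theorem}

The batched design in Theorem \ref{thm:rep} may exceed the budget by its extra sample. The next theorem holds both designs to the same budget.

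\begin{theorem}\label{thm:price}
Let $B\ge C$, and let $\gamma$ be as in \eqref{eq:gamma}.
\begin{enumerate}[label=(\alph*)]
\item For every $R\ge1$, \ $\Pi(B,R)\le C\varepsilon(B,R)$.
\item For $1\le R\le B^\gamma$,
\[
\Pi(B,R)\ge\frac cB\left(\frac RB\right)^{2/m}(\log B)^{-(K+1)(m+2)/m}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:all}
For $B\ge C$,
\[
c\,B^{-1/(1-\theta^K)}(\log B)^{-(K+1)(m+2)/m}\ \le\ \sup_R\Pi(B,R)\ \le\ C/B.
\]
\end{corollary}

\noindent{\bf Remarks on the Theorems:}

The batched procedure in the upper bound does not depend on the loss. The lower bound allows the batched procedure to be tailored to the loss, and to sample several arms in one batch.

Data-dependent batch sizes are essential to Theorem \ref{thm:rep}. With one arm and prespecified analysis times, $N'$ takes at most $B+1$ values. If the stopping time is uniform on $[0,1]$, then $E|N'-\tilde N|\ge1/(4B+4)$.

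The lower bound rewards the experimenter for ending near one of a sparse set of targets. Each target specifies a time and a position for every arm. A sequential design can search arm 1 until it meets the first coordinate of some target, leave it there, and try for the second coordinate with arm 2, and so on. Each failure restarts the earlier searches. This nesting produces the power $\theta^K$. For scalar arms ($m=1$) the constants are:
\begin{center}
\begin{tabular}{l|ccccc}
Number of arms $K$ & 1 & 2 & 3 & 5 & 10\\ \hline
Range of matching bounds, $\gamma$ & 0 & 0.60 & 0.79 & 0.92 & 0.99\\
Largest possible exponent, $1/(1-\theta^K)$ & 3 & 1.80 & 1.42 & 1.15 & 1.02
\end{tabular}
\end{center}

These are worst-case statements. The least favorable loss changes with $B$, and a fixed problem or a narrower class of losses may admit a faster rate. We have not optimized the constants or the logarithms.

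\section{Applications}\label{sec:app}

\subsection{Continuously Monitored Tests}

In Example 1, let $m$ be the dimension of the monitored statistic. Apply the original tests and estimators to the simulated record. By Theorem \ref{thm:rep}(a), every power function, coverage probability and sampling distribution is unchanged at every $h$. By parts (b) and (c), the expected sample size rises by at most $C\varepsilon(B,1)$ on $H$.

For instance, consider an A/B test with a fixed allocation ratio whose stopping rule and decision use only the running difference in means. Here $m=1$. Whatever its stopping rule, the test has a version with $B$ analyses, the same power function, and an expected sample size larger by $O(B^{-3}\log^8B)$ on $H$.

\subsection{Elimination Designs and Treatment Assignment}

Suppose that $d$ treatments have scalar means in $[-1,1]$ and unit variances. The surviving treatments are sampled at equal rates, and treatments are dropped at arbitrary stopping times. Regard each nonempty set of survivors as one arm, so that $K=2^d-1$, $m=d$ and $R\le d$. Let the loss be a weighted sum of in-sample welfare regret and the regret of a final treatment choice. It is bounded, and it is linear in $N$.

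By Theorem \ref{thm:price}(a), a $B$-batch design with the same budget has regret at most that of the elimination design plus
\[
O\big(B^{-1-2/d}(\log B)^{2+6/d}\big),
\]
simultaneously for all such means. The bound therefore also compares the best batched design with the best elimination design under Bayes or minimax regret.

\section{Conclusion}

In the Gaussian limit bandit, adaptively sized batches reproduce continuous monitoring at a polynomial rate that depends on the dimension of the parameter and on the amount of switching. We have found this rate, up to logarithms, for all one-armed designs and for multi-armed designs with at most $B^\gamma$ runs. For $K\ge2$ it remains open whether more frequent switching can raise the price further. If it cannot, the unrestricted exponent is exactly $1/(1-\theta^K)$.

\begin{thebibliography}{99}\small
\bibitem[Adusumilli(2025)]{Ad25} Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. \emph{Econometrica} 93, 1003--1029.
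\bibitem[Adusumilli(2026)]{Ad26} Adusumilli, K. (2026). Continuous time asymptotic representations for adaptive experiments. arXiv:2601.00739.
\bibitem[Bartroff(2007)]{Bar} Bartroff, J. (2007). Asymptotically optimal multistage tests of simple hypotheses. \emph{Annals of Statistics} 35, 2075--2105.
\bibitem[Binder and Braverman(2012)]{BB} Binder, I. and M. Braverman (2012). The rate of convergence of the walk on spheres algorithm. \emph{Geometric and Functional Analysis} 22, 558--587.
\bibitem[Derman and Strauch(1966)]{DS} Derman, C. and R. E. Strauch (1966). A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics} 37, 276--278.
\bibitem[Dupuis and Wang(2005)]{DW} Dupuis, P. and H. Wang (2005). On the convergence from discrete to continuous time in an optimal stopping problem. \emph{Annals of Applied Probability} 15, 1339--1366.
\bibitem[Fan and Glynn(2021)]{FG} Fan, L. and P. W. Glynn (2021). Diffusion approximations for Thompson sampling in the small gap regime. arXiv:2105.09232.
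\bibitem[Gao et al.(2019)]{Gao} Gao, Z., Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. \emph{Advances in Neural Information Processing Systems} 32.
\bibitem[He et al.(2026)]{He} He, Z., F. Yu, S. Cro and L. Billot (2026). Joint optimisation of interim timing and stopping boundaries in group sequential trials. arXiv:2610.39104.
\bibitem[Hirano and Porter(2023)]{HP} Hirano, K. and J. R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.
\bibitem[Jakobsen et al.(2019)]{JPR} Jakobsen, E. R., A. Picarelli and C. Reisinger (2019). Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electronic Communications in Probability} 24.
\bibitem[Jennison and Turnbull(2006)]{JT} Jennison, C. and B. W. Turnbull (2006). Adaptive and nonadaptive group sequential tests. \emph{Biometrika} 93, 1--21.
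\bibitem[Jiang and Zhang(2009)]{JZ} Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Annals of Statistics} 37, 1647--1684.
\bibitem[Kuang and Wager(2024)]{KW} Kuang, X. and S. Wager (2024). Weak signal asymptotics for sequentially randomized experiments. \emph{Management Science} 70.
\bibitem[Lorden(1983)]{Lor} Lorden, G. (1983). Asymptotic efficiency of three-stage hypothesis tests. \emph{Annals of Statistics} 11, 129--140.
\bibitem[Muller(1956)]{Mul} Muller, M. E. (1956). Some continuous Monte Carlo methods for the Dirichlet problem. \emph{Annals of Mathematical Statistics} 27, 569--589.
\bibitem[Perchet et al.(2016)]{PRCS} Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. \emph{Annals of Statistics} 44, 660--681.
\bibitem[van den Akker et al.(2025)]{AWZ} van den Akker, R., B. J. M. Werker and B. Zhou (2025). Valid post-contextual bandit inference. arXiv:2505.13897.
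\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $B$ exceeds a sufficiently large constant. Given an integer $M$, \emph{step units} multiply time by $M$ and space by $\sqrt M$. In these units the budget is $M$, and each drift has norm at most $M^{-1/2}$ when $h\in H$.

\medskip\noindent
{\bf Proof of Proposition \ref{prop:one} and Corollary \ref{cor:all}:}

The proposition is Theorem \ref{thm:price} with $K=R=1$. For the corollary, use part (a) of that theorem for the upper bound. For the lower bound take $R=\lfloor B^\gamma\rfloor$ in part (b). Since $2/m=\theta/(1-\theta)$, we have $1+(2/m)(1-\gamma)=1/(1-\theta^K)$. \hfill$\Box$

\subsection{Reproducing One Run}

Let $Y$ be an $m$-dimensional Brownian motion with constant drift, started at zero. Let $\tau\le M$ be a stopping time, and put $\sigma=\lceil\tau\rceil+1$. For $t=1,\dots,M+1$, let $a_t$ and $f_t$ be the subprobability densities of $Y(t)$ on $\{\sigma=t\}$ and on $\{\sigma\ge t\}$, under zero drift. Both events are determined at time $t-1$. Hence each density is the convolution of the standard normal density $\phi$ with a subprobability measure.

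Put $q_t=a_t/f_t$, with $0/0=0$. Let $\sigma^*$ be the randomized rule that, on reaching integer time $t$, stops with probability $q_t(Y(t))$.

\begin{lemma}\label{lem:markov}
\begin{enumerate}[label=(\alph*)]
\item Under every drift, $(\sigma^*,Y(\sigma^*))$ has the law of $(\sigma,Y(\sigma))$. The conditional law of the path on $[0,\sigma]$ given $(\sigma,Y(\sigma))$ does not depend on the drift.
\item Let $\nu\ge1$, and let $Q$ be a cube of side $\nu^{-1/2}$ containing a point where $a_t\ge e^{-\nu}$. Then $\inf_Qq_t\ge c_0\sup_Qq_t$, where $c_0>0$ depends only on $m$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
(a) We have $f_1=\phi$ and $f_{t+1}=\phi*\{(1-q_t)f_t\}$. Under zero drift, the density of $Y(t)$ on $\{\sigma^*\ge t\}$ satisfies the same recursion, so the two stopped laws agree. Under drift $\mu$, the likelihood ratio of a path stopped at $(t,y)$ is $\exp(\mu'y-t|\mu|^2/2)$ for either rule. Both claims follow.

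(b) We use a standard bound for normal mixtures; see \citet{JZ}. Let $f=\phi*\pi$ for a nonzero subprobability measure $\pi$. Let $E_y$ denote expectation over $\xi$ under the law $\phi(y-\xi)\pi(d\xi)/f(y)$. Then $\nabla\log f(y)=E_y(\xi-y)$, and Jensen's inequality gives
\[
\exp\{|\nabla\log f(y)|^2/2\}\le E_y\exp\{|\xi-y|^2/2\}\le1/f(y).
\]
Thus $\sqrt{2\log(1/f)}$ is $1$-Lipschitz. The cube $Q$ has diameter $\sqrt{m/\nu}$. So if $f\ge e^{-\nu}$ somewhere in $Q$, the oscillation of $\log f$ on $Q$ is bounded in terms of $m$. Apply this to $a_t$ and to $f_t\ge a_t$. \hfill$\Box$

\medskip
A \emph{request} reveals $Y$ on the next time interval, whose length is chosen before it is seen.

\begin{lemma}\label{lem:schedule}
Let $D$ be a power of two with $1\le D<M\le B^3$. The rule $\sigma^*$ can be evaluated by successive requests of length at most $D$, the last of which contains $\sigma^*$. The scheme does not depend on the drift. If the drift has norm at most $M^{-1/2}$, then with probability at least $1-B^{-5}$ the last request ends exactly at $\sigma^*$, and the number of requests is at most
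\[
\sigma^*/D+C_1(\log B)^{m+3}D^{m/2}.
\]
\end{lemma}

\noindent{\bf Proof:}
Let $\nu=\lceil A\log B\rceil$, where $A$ is a large constant depending on $m$. Let $\eta\le Ce^{-\nu/(2m)}$ be the probability that a standard Brownian motion leaves the ball of radius $\sqrt\nu$ by time one. We work under zero drift until Step 5.

\emph{Step 1: the obstacle.} At each time $t=1,\dots,M+1$, partition $\Rr^m$ into cubes of side $\nu^{-1/2}$. A \emph{cell} is a pair $(t,Q)$. Call it \emph{regular} if $a_t\ge e^{-\nu}$ somewhere in $Q$.

Select the cells in advance, independently, with probabilities $\bar q=\sup_Qq_t$. Let $V_1,V_2,\dots$ be independent uniform variables. Stop at time $t$ if $Y(t)$ is in a selected cell and $V_t\le q_t(Y(t))/\bar q$. Different times involve different cells, so this implements $\sigma^*$.

Call a cell \emph{live} if it is selected and regular. Let $\sigma^\circ\ge\sigma^*$ be the same rule using only the live cells, capped at $M+1$. By Lemma \ref{lem:markov}(a), the probability that $\sigma^*$ stops in an irregular cell is at most
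\begin{equation}\label{eq:irr}
(M+1)(2B^2)^me^{-\nu}+\Pr\Big(\max_{t\le M+1}|Y(t)|_\infty>B^2\Big).
\end{equation}

\emph{Step 2: the requests.} Consider dyadic intervals $I=(t,t+\ell]$, where $\ell\le D$ is a power of two that divides $t$. Call $I$ \emph{threatened} if $\ell>1$ and some live cell with time in $I$ is within distance $\sqrt{\ell\nu}$ of $Y(t)$.

Process the intervals $(0,D],(D,2D],\dots$ in order. To process a threatened interval, process its two halves in order. To process any other interval, request it. After each request, evaluate the stopping rule at all integer times just revealed, and halt if $\sigma^*$ has been reached. Each split adds at most one request. So the number of requests is at most
\[
\lceil\sigma^*/D\rceil+\sum_\ell G_\ell,
\]
where $G_\ell$ counts the threatened intervals of length $\ell$ that start before $\sigma^\circ$.

Outside an event of probability $CM\eta$, the path stays within $\sqrt{\ell\nu}$ of $Y(t)$ on every dyadic interval $(t,t+\ell]$ with $t\le M$. Suppose that this holds and that $\sigma^*$ stops in a regular cell. Then every dyadic interval of length greater than one containing $\sigma^*$ is threatened. The last request therefore ends at $\sigma^*$.

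\emph{Step 3: a threat carries a chance of stopping.} Condition on the selected cells. Let $\mathcal F_t$ be generated by $Y$ and the uniform variables up to time $t$. Fix $\ell$, put $s=\nu^2\ell$, and consider $I=(t,t+\ell]$ with $t\ge s$. Let $E_I(y)$ be the event that $Y(u)+y$ is in a live cell at some integer time $u\in I$.

Suppose that $I$ is threatened and that the path stays within $\sqrt{\ell\nu}$ of $Y(t)$ on $I$. Then $E_I(y)$ holds for all $y$ in a cube of volume $\nu^{-m/2}$ inside the ball $|y|\le3\sqrt{\ell\nu}$. Hence
\[
\Pr(I\text{ threatened}\mid\mathcal F_{t-s})\le\eta+\nu^{m/2}\int_{|y|\le3\sqrt{\ell\nu}}\Pr(E_I(y)\mid\mathcal F_{t-s})\,dy.
\]
Let $\phi_s$ be the density of $\xi=Y(t)-Y(t-s)$. For $y$ in this ball and $|z|\le2\sqrt{s\nu}$,
\[
\phi_s(z-y)/\phi_s(z)\le e^{z'y/s}\le e^6.
\]
Also $\Pr(|\xi+y|>2\sqrt{s\nu})\le\eta$, because $|y|\le\sqrt{s\nu}$. The increments after time $t$ are independent of $\xi$. It follows that
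$\Pr(E_I(y)\mid\mathcal F_{t-s})\le e^6\Pr(E_I(0)\mid\mathcal F_{t-s})+\eta$, and so
\begin{equation}\label{eq:threat}
\Pr(I\text{ threatened}\mid\mathcal F_{t-s})\le C\nu^m\ell^{m/2}\{\Pr(E_I(0)\mid\mathcal F_{t-s})+\eta\}.
\end{equation}
On $E_I(0)$, let $u$ be the first visit to a live cell during $I$. By Lemma \ref{lem:markov}(b), $V_u\le c_0$ implies $\sigma^\circ\le u$. Therefore
\begin{equation}\label{eq:kill}
c_0\Pr\big(\sigma^\circ>t-s,\ E_I(0)\big)\le\Pr(t-s<\sigma^\circ\le t+\ell).
\end{equation}

\emph{Step 4: counting threats.} The right side of \eqref{eq:kill}, summed over the intervals of length $\ell$, is at most $\nu^2+1$. There are $\nu^2$ intervals with $t<s$, and $(M+1)\eta\le1$ for large $A$. Multiplying \eqref{eq:threat} by $\mathbf 1\{\sigma^\circ>t-s\}$ and summing gives
\[
EG_\ell\le g_\ell:=\lceil C\nu^{m+2}\ell^{m/2}\rceil.
\]
This argument holds for every set of live cells and every starting position. It therefore also bounds the expected remaining count, given the past, at any multiple of $\ell$. Apply Markov's inequality afresh after each group of $2g_\ell$ counted intervals. This gives $\Pr(G_\ell\ge2\nu g_\ell)\le2^{-\nu}$. Summing over dyadic $\ell\le D$, we obtain
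\[
\sum_\ell G_\ell\le C\nu^{m+3}D^{m/2}
\]
outside an event of probability $C2^{-\nu}\log B$.

\emph{Step 5: nonzero drift.} For large $A$, the probability \eqref{eq:irr} and the exceptional probabilities in Steps 2 and 4 total at most $B^{-12}$. These events involve $Y$ only on $[0,2M]$. On that interval, the likelihood ratio of a drift of norm at most $M^{-1/2}$ has second moment at most $e^2$. By the Cauchy--Schwarz inequality, the failure probability under such a drift is at most $eB^{-6}\le B^{-5}$. \hfill$\Box$

\subsection{Upper Bounds}

{\bf Proof of Theorem \ref{thm:rep}:}

Let $D$ be the largest power of two such that
\begin{equation}\label{eq:D}
C_1R(\log B)^{m+3}D^{m/2}\le B/4,
\end{equation}
and let $D=1$ if even $D=1$ fails this test. We may assume $C_1\ge1$, so $D\le B^2$. Put $M=D\lfloor B/8\rfloor$ and use step units. Then $M\le B^3$, $K(D+2)\le M$, and $1/M\le C\varepsilon(B,R)$.

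\emph{The simulated record.} Draw the sequential design's randomization at the outset. For each arm keep an integer $p_k$, initially zero, and a simulated path on $[0,p_k]$. Run the sequential design on the simulated paths.

Suppose that it starts a run on arm $k$. If the run ends by time $p_k$ along the existing simulated path, no data are needed. Otherwise, given the simulation so far, the time $\tau$ that it needs beyond $p_k$ is a stopping time of the continuation of that path. Form $\sigma$ and $\sigma^*$ from $\tau$ as above, and apply $\sigma^*$ to the real increments
\[
Y(t)=X_k(p_k+t)-X_k(p_k).
\]
Draw a path from the conditional law in Lemma \ref{lem:markov}(a), given the endpoint $(\sigma^*,Y(\sigma^*))$. Append it to the simulated path, and increase $p_k$ by $\sigma^*$.

The simulation so far depends on $X_k$ only up to $p_k$. By the strong Markov property, each new $Y$ is a Brownian motion with the arm's drift, independent of the simulation so far. By Lemma \ref{lem:markov}(a), the appended piece has the law of a true continuation stopped at $\sigma$. Induction over the runs proves (a). At the end,
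\[
\tilde N_k\le p_k\le\tilde N_k+2,\qquad \sum_kp_k\le M+2K\le2M.
\]

\emph{The batches.} Evaluate each $\sigma^*$ by Lemma \ref{lem:schedule}. If a request is not covered by data already in hand, use a batch to observe the missing part. Once $\lfloor B/2\rfloor$ batches have been used, extend every further batch to the next multiple of $D$ on its arm's clock.

No request on arm $k$ goes beyond the final value of $p_k+D$, and $\sum_k(p_k+D)\le2M$. So the number of extended batches is at most $2M/D+K\le B/2$. The design therefore has at most $B$ batches. Moreover $p_k\le N_k'\le p_k+2D$. Dividing by $M$ proves (b).

If $D=1$, then (c) follows from (b). Otherwise \eqref{eq:D} holds and $R\le B$. For $h\in H$, the conclusion of Lemma \ref{lem:schedule} then holds in all runs with probability at least $1-B^{-4}$. On this event the total number of requests is at most $2M/D+B/4\le B/2$. No batch is extended, and $N_k'=p_k\le\tilde N_k+2$. Dividing by $M$ proves (c). \hfill$\Box$

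\medskip\noindent
{\bf Proof of Theorem \ref{thm:price}(a):}

Let $\epsilon=C\varepsilon(B,R)$ be the bound in Theorem \ref{thm:rep}(c), and put $\alpha=1/(1+K\epsilon)$. Apply that theorem to the processes $\alpha^{-1/2}X_k(\alpha t)$, whose parameter is $\sqrt\alpha\,h\in H$. Take the action that $\delta$ prescribes for the simulated record. If a batch would violate the budget, stop and take an arbitrary action instead.

With probability at least $1-B^{-4}$, the real allocation $\alpha N'$ obeys the budget and satisfies $|\alpha N'-\tilde N|_1\le2K\epsilon$. The Kullback--Leibler divergence between the laws of the sequential record under $h$ and $\sqrt\alpha\,h$ is
\[
\tfrac12(1-\sqrt\alpha)^2\sum_k|h_k|^2E_hN_k\le\tfrac12(K\epsilon)^2.
\]
So their total variation distance is at most $K\epsilon$. By \eqref{eq:loss}, the two risks differ by at most $3K\epsilon+B^{-4}$. Since $\varepsilon(B,R)\ge B^{-3}$, the claim follows. \hfill$\Box$

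\subsection{The Lower Bound}

Fix positive integers $T_1,\dots,T_K$, to be chosen later, and set
\[
n_k=\prod_{j\ge k}\lceil T_j^{m/2}\rceil,\qquad M=2\sum_kn_kT_k,\qquad v_0=\prod_kT_k.
\]
We use step units, and we take $h=0$ in the next two lemmas.

A \emph{site} is a list $z=(t_k,y_k)_{k\le K}$ with integers $T_k<t_k\le M$ and points $y_k\in\mathbb Z^m$. Make each site a \emph{target}, independently, with probability $\lambda=v_0^{-1-m/2}$. A design \emph{hits} $z$ if it ends with
\[
N_k=t_k,\quad|X_k(N_k)-y_k|\le1/(2\sqrt K)\quad\text{for all }k.
\]
It \emph{ends near} $z$ if
\[
|N_k-t_k|<1,\quad|X_k(N_k)-y_k|<1\quad\text{for all }k.
\]
Designs know the target set. Let $\mathcal Z$ be the finite set of targets with $\max_k|y_k|_\infty\le A_0\sqrt M$, where $A_0$ is the constant in the next lemma.

\begin{lemma}\label{lem:search}
There are constants $A_0,c_1>0$ such that, with probability at least $c_1$ over the targets, some sequential design hits $\mathcal Z$ with probability at least $c_1$. It obeys the budget and has at most $1+2\sum_{k\ge2}n_k$ runs.
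\end{lemma}

\noindent{\bf Proof:}
When arm $k$ is at integer time $t$ and position $x$, its \emph{box} is the set of lattice pairs $(t',y)$ with
\[
t+T_k<t'\le t+2T_k,\qquad|y-x|_\infty\le\sqrt{T_k}.
\]
It has at least $T_k^{1+m/2}$ elements. We define searches recursively. Search$(0)$ inspects the product of the $K$ current boxes. It returns a target there if one exists, and otherwise fails. For $k\ge1$, Search$(k)$ makes up to $\lceil T_k^{m/2}\rceil$ attempts of the following kind.
\begin{enumerate}
\item Call Search$(k-1)$, which moves only arms $1,\dots,k-1$.
\item If it returns a target $z$, advance arm $k$ to time $t_k$. If $|X_k(t_k)-y_k|\le1/(2\sqrt K)$, return $z$.
\item If either step fails, advance arm $k$ to the last time of the box it had when the attempt began.
\end{enumerate}
Search$(k)$ fails if all its attempts do. The design is Search$(K)$, and it hits any target that it returns.

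There are at most $n_k$ attempts at level $k$. Each advances arm $k$ by at most $2T_k$, without interruption. This gives the budget. It also gives at most $\sum_{k\ge2}n_k$ runs on arms $2,\dots,K$, and at most one more than this on arm 1.

Between two calls to Search$(0)$, arm 1 advances by more than $T_1$. So each call inspects only new sites, at least $1/\lambda$ of them. Average over both the targets and the paths. Given the past, Search$(0)$ then succeeds with probability at least $1-e^{-1}$. In step 2, arm $k$ moves for a time between $T_k$ and $2T_k$, and $y_k$ is within $\sqrt{mT_k}$ of its starting point. That step therefore succeeds with conditional probability at least $cT_k^{-m/2}$. By induction, every Search$(k)$ succeeds with conditional probability bounded away from zero. Let $4c_1$ be this bound for $k=K$.

Choose $A_0$ so that, with probability at least $1-2c_1$, all coordinates of all paths stay within $A_0\sqrt M-1$ of zero up to time $M$. The average probability of hitting $\mathcal Z$ is then at least $2c_1$, which implies the lemma. \hfill$\Box$

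\begin{lemma}\label{lem:miss}
With probability at least $1-1/M$ over the targets, every $B$-batch design that obeys the budget ends near $\mathcal Z$ with probability at most
\[
CB(\log M)^Kv_0^{-m/2}.
\]
\end{lemma}

\noindent{\bf Proof:}
For an allocation $u\in[0,M]^K$ and a site $z$, define
\[
s_k(u)=\max\{1,t_k-u_k\},\qquad v_z(u)=\prod_ks_k(u),\qquad\psi(s,y)=s^{-m/2}e^{-|y|/\sqrt s}.
\]
We will charge each target to the batch in which $v_z$ first falls to $v_0$ or below.

\emph{Step 1: one target.} Suppose that arm $k$ is at position $x_k$ at time $u_k$. We claim that
\begin{equation}\label{eq:psi}
\Pr\big(|X_k(t)-y_k|<1\text{ for some }t\ge u_k\text{ with }|t-t_k|<1\big)\le C\psi(s_k(u),y_k-x_k).
\end{equation}
If $t_k-u_k\le2$, the path must travel a distance $|y_k-x_k|-1$ within time $3$, and the Gaussian tail bound gives \eqref{eq:psi}.

Otherwise the increment from $u_k$ to $t_k-1$ has density at most $C\psi(s_k(u),\cdot)$. It must fall within distance $\rho$ of $y_k-x_k$, where $\rho$ is one plus the oscillation of the path on $[t_k-1,t_k+1]$. The variable $\rho$ is independent of this increment. So the probability is at most $C\psi(s_k(u),y_k-x_k)\,E[\rho^me^\rho]$, which again gives \eqref{eq:psi}.

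\emph{Step 2: a uniform bound for one batch.} For allocations $u,u'$ and positions $x=(x_1,\dots,x_K)$, let
\[
\Phi(u,x,u')=\sum_z\prod_k\psi(s_k(u),y_k-x_k).
\]
The sum is over $z\in\mathcal Z$ such that $v_z(u)>v_0\ge v_z(u')$ and $u_k'\le t_k+1$ for all $k$. We claim that, with probability at least $1-1/M$,
\begin{equation}\label{eq:Phi}
\sup_{u,x,u'}\Phi(u,x,u')\le C(\log M)^Kv_0^{-m/2}.
\end{equation}
Round $u$ down and $u'$ up. Project each $x_k$ on the cube $|x_k|_\infty\le A_0\sqrt M$ and round it to a lattice point. These operations remove no term from the sum, and reduce no term by more than a constant factor. So it suffices to consider at most $M^C$ integer triples.

Fix such a triple. Each term is at most $v_z(u)^{-m/2}\le v_0^{-m/2}$. The number of $K$-tuples of positive integers with product at most $v_0$ is at most $v_0(1+\log v_0)^{K-1}$. The number of eligible time vectors $(t_k)$ is at most $3^K$ times this. Also $\sum_{y\in\mathbb Z^m}\psi(s,y)\le C$ for $s\ge1$. Since $\lambda v_0=v_0^{-m/2}$ and $v_0\le M^K$,
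\[
E\Phi\le C(\log M)^{K-1}v_0^{-m/2}.
\]
Thus $G=v_0^{m/2}\Phi$ is a sum of independent $[0,1]$-valued variables with mean at most $C(\log M)^{K-1}$. The inequality $Ee^G\le\exp\{(e-1)EG\}$, Markov's inequality and a union bound give \eqref{eq:Phi}.

\emph{Step 3: summing over batches.} Fix a target set that satisfies \eqref{eq:Phi}. Let $u^b$ and $x^b$ be the cumulative allocation and the positions after batch $b$. Suppose that the design ends near $z$. Then $v_z(u^B)=1\le v_0$, while $v_z(u^0)=\prod_kt_k>v_0$. So for some $b$,
\[
v_z(u^{b-1})>v_0\ge v_z(u^b),\qquad u^b_k\le t_k+1\ \text{ for all }k.
\]
The allocation $u^b$ is chosen before batch $b$ is observed, so this event is known after batch $b-1$. Given the information at that time, the continuations of the arms are independent Brownian motions. By \eqref{eq:psi}, the probability of ending near $\mathcal Z$ is at most
\[
C\sum_{b=1}^BE\,\Phi(u^{b-1},x^{b-1},u^b),
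\]
and \eqref{eq:Phi} completes the proof. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:price}(b):}

\emph{Step 1: the scales.} Let $B'=B(\log B)^{K+1}$. First suppose that $K\ge2$ and $R\ge C_2$, for a large constant $C_2$, and put $R'=R/C_2$. For $s\in[0,1]$, define the real numbers
\[
T_1=(B'/R')^{2/m},\qquad T_k=T_1^{\,s\theta^{1-k}}\quad(k\ge2).
\]
Then $\prod_{k\ge2}T_k^{m/2}=(B'/R')^{s\zeta}$, where $\zeta=\theta^{-1}+\dots+\theta^{1-K}$. We have $\zeta/(1+\zeta)=\gamma$ and $1\le R'\le(B')^\gamma$. So $s$ can be chosen to make this product equal to $R'$.

Since $T_{k+1}\le T_k^{1/\theta}=T_k^{1+m/2}$, the quantity $T_k\prod_{j\ge k}T_j^{m/2}$ is nonincreasing in $k$. Now round each $T_k$ up to an integer. This changes all the products by bounded factors, so
\begin{equation}\label{eq:scales}
v_0^{m/2}\ge B',\qquad B'\le M\le CB'(B'/R)^{2/m}.
\end{equation}
Also $n_2\le CR'$, with a constant that does not depend on $C_2$. For large $C_2$, the design of Lemma \ref{lem:search} therefore has at most $R$ runs.

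If $K=1$ or $R<C_2$, carry out the whole construction on arm 1 alone, with $T_1=\lceil(B')^{2/m}\rceil$. There is then one run, and \eqref{eq:scales} still holds. The other arms have zero drift at all the parameter values used below, so they only supply randomization.

By \eqref{eq:scales}, the bound in Lemma \ref{lem:miss} is $O(1/\log B)$. We can therefore fix a target set with two properties under $h=0$. A design with $R$ runs hits $\mathcal Z$ with probability at least $c_1$. Every $B$-batch design ends near $\mathcal Z$ with probability at most $c_1/4$.

\emph{Step 2: the decision problem.} Return to the original units for $N$ and $X$. Let $H_0\subset H$ consist of $0$ and the $2mK$ signed coordinate vectors $\pm e_{k,i}$. The actions are the elements of $\mathcal Z$ and a null action. Define a utility $w$ that vanishes for the null action and for $h\notin H_0$. For $z\in\mathcal Z$, put
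\begin{align*}
w(0,z,N)&=2mK+\frac1M-\sum_k\Big|N_k-\frac{t_k}M\Big|,\\
w(\pm e_{k,i},z,N)&=-\exp\Big(\mp\frac{y_{k,i}}{\sqrt M}+\frac{N_k}2\Big).
\end{align*}
This function is bounded and Lipschitz in $N$, with constants that depend only on $K$ and $m$. So $L=\frac12-\kappa w$ takes values in $[0,1]$ and satisfies \eqref{eq:loss} for a small constant $\kappa>0$.

For any design, the likelihood ratio of $\pm e_{k,i}$ to $0$ is $\exp\{\pm X_{k,i}(N_k)-N_k/2\}$. Hence any procedure satisfies
\[
\sum_{h\in H_0}E_hw(h,S,N)=E_0\,g(S),
\]
where $g$ vanishes at the null action and
\[
g(z)=\frac1M-\sum_k\Big|N_k-\frac{t_k}M\Big|-\sum_{k,i}\Big\{2\cosh\Big(X_{k,i}(N_k)-\frac{y_{k,i}}{\sqrt M}\Big)-2\Big\}.
\]
Since $2\cosh x-2\ge x^2$, we always have $g(z)\le1/M$, and $g(z)>0$ only if the design ends near $z$. Every $B$-batch procedure $\delta'$ therefore has $E_0g(S)\le c_1/(4M)$.

Since $2\cosh x-2\le2x^2$ for $|x|\le1$, hitting $z$ gives $g(z)\ge1/(2M)$. Let $\delta$ use the design of Lemma \ref{lem:search}. It reports the element of $\mathcal Z$ that it hits, and otherwise takes the null action. Then $E_0g(S)\ge c_1/(2M)$.

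A maximum is at least an average, so for every $\delta'$,
\[
\sup_{h\in H}\{r(h,\delta')-r(h,\delta)\}\ge\frac{\kappa}{2mK+1}\cdot\frac{c_1}{4M}.
\]
The upper bound on $M$ in \eqref{eq:scales} completes the proof. \hfill$\Box$

\end{document}
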